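# A bundle method for differences of convex and lower-C¹ functions, with a number of cuts bounded independently of the weak-convexity modulus

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study problems whose objective and constraint are each a convex function minus a nonsmooth nonconvex one. When the subtracted parts are weakly convex, Syrtseva, de Oliveira, Demassey and van Ackooij proved that a proximal bundle method has critical cluster points and stops finitely for positive tolerances. We obtain these conclusions, with explicit oracle counts, for a new deterministic bundle method that only needs the subtracted parts to be lower-$C^1$. It uses a Lipschitz bound for the convex parts and no modulus. At tolerance $\varepsilon$ and modulus $\mu\ge\varepsilon$, with the other data fixed, it evaluates the convex parts $O(\min\{\mu\varepsilon^{-4},\varepsilon^{-5}\})$ times and the subtracted parts $O(\mu\varepsilon^{-2})$ times. The bound $O(\varepsilon^{-5})$ holds even when no finite modulus exists. For small $\varepsilon$ and $\mu$ at least a constant multiple of $\varepsilon$, both counts are optimal among deterministic methods with dimension-free cost.

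**Keywords:** Nonsmooth optimization, bundle methods, weak convexity, oracle complexity

**Mathematics Subject Classification:** 90C26, 90C60, 65K05, 49J52

# 1 Introduction

We ask how many oracle calls are needed to compute an approximate critical point of

$$\min_{x\in X} f(x)\quad\text{s.t.}\quad c(x)\le0,\qquad f=f_1-f_2,\quad c=c_1-c_2. \tag{1.1}$$

Here $X\ne\emptyset$ is a compact convex subset of an open convex set $\mathcal O\subset\mathbb R^n$, the functions $f_1,c_1:\mathcal O\to\mathbb R$ are convex, and $f_2,c_2:\mathcal O\to\mathbb R$ are lower-$C^1$. Each of $f_2,c_2$ may be, for example,

i) a convex function;

ii) a locally weakly convex function;

iii) any continuously differentiable function;

iv) a value function $\max_{t\in\mathcal T}F(t,\cdot)$, with $\mathcal T$ compact and $F,\nabla_xF$ continuous.

Syrtseva et al. [18], extending [20], treat the convex-weakly convex (CwC) setting ii) on a bounded polyhedron. Their main result [18, Thm. 5.8] says that all cluster points of a proximal bundle method are critical, and that the method stops finitely when the tolerance is positive. It gives no bound on the work. The later framework [17] also leaves rates open. Asymptotic results beyond weak convexity are known for other bundle methods [3, 13].

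Quantitative results exist for neighbouring classes. For an $L$-Lipschitz, $\mu$-weakly convex function with initial gap $\Delta$, subgradient and bundle methods reduce the gradient of the Moreau envelope to $\varepsilon$ in $O(\mu\Delta L^2\varepsilon^{-4})$ calls [4, 11]. Bounds of order $\varepsilon^{-4}$ are also known for weakly convex constraints [5] and for difference-of-convex constraints with proximable parts [12]. Li and Pan [9] proved that this order is optimal for weakly convex minimization, and Kornowski [7] settled the corresponding question for Goldstein stationarity.

These results do not determine the complexity of (1.1). A bundle method certifies criticality with two tolerances: a slope $\varepsilon$ and a linearization error $\eta$. The Moreau-envelope criterion corresponds to $\eta\approx\varepsilon^2/\mu$. The stopping test of [18] makes both $\varepsilon$ and $\eta$ proportional to one tolerance. That target is much weaker, and the cited lower bounds do not cover it.

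Let $L$ bound the subgradients of $f_1,c_1$, and let $\mu$ be a weak-convexity modulus of $f_2,c_2$. Our method evaluates $(f_1,c_1)$ and $(f_2,c_2)$, respectively,

$$\mathcal N_1=O\!\left(\Big(1+\frac\Delta\eta\Big)\frac{L^2}{\varepsilon^2}\min\Big\{1+\frac{\mu\eta}{\varepsilon^2},\frac{L^2}{\varepsilon^2}\Big\}\right),\qquad 
\mathcal N_2=O\!\left(\Big(1+\frac\Delta\eta\Big)\Big(1+\frac{\mu\eta}{\varepsilon^2}\Big)\right) \tag{1.2}$$

times, for $0<\varepsilon\le L$ and with $\Delta$ as in (5.1). This improves [18, Thm. 5.8] in two ways.

First, the number of cuts *saturates*. It stops growing once $\mu$ reaches $L^2/\eta$, and the saturated bound holds for all lower-$C^1$ data. In that range, the usual product $\mu\Delta L^2\varepsilon^{-4}$ is replaced by the sum $\Delta L^4\eta^{-1}\varepsilon^{-4}+\mu\Delta\varepsilon^{-2}$ (for $\Delta\ge\eta$).

Second, both counts are optimal for deterministic methods with dimension-free cost, provided $L^2/\varepsilon^2$, $\mu\eta/\varepsilon^2$ and $\Delta/\eta$ exceed an absolute constant. For $\eta=\varepsilon$ and fixed $L,\Delta$, we obtain the following.

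| modulus | calls to $f_1,c_1$ | calls to $f_2,c_2$ |
|---|---|---|
| $\mu\lesssim\varepsilon$ | $O(\varepsilon^{-3})$ | $O(\varepsilon^{-1})$ |
| $\varepsilon\lesssim\mu\lesssim1/\varepsilon$ | $\Theta(\mu\varepsilon^{-4})$ | $\Theta(\mu\varepsilon^{-2})$ |
| $\mu\gtrsim1/\varepsilon$ | $\Theta(\varepsilon^{-5})$ | $\Theta(\mu\varepsilon^{-2})$ |

Several tools are borrowed. The convexified improvement function comes from [18], and the null-step estimate follows [6, 10]. Counting two oracles separately is the idea of gradient sliding [8]. Moreau smoothing is used for that purpose in convex optimization in [19], and with exact proximal maps in nonconvex optimization in [1]. Absorbing a lack of curvature bounds into a tolerance goes back to [15]. The lower bounds use the max-function and resisting oracle of [14] and the zero-chain technique of [2]. To our knowledge, the saturation and the matching lower bound for $\mathcal N_1$ with general $\eta$ are new.

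**Example 1.1** (Value functions with Hölder data). In setting iv), let $\nabla_xF$ be $\nu$-Hölder in $x$, uniformly in $t$, with $0<\nu<1$. Then $f_2$ need not be weakly convex, so [18] does not apply. Our bounds hold with an effective modulus of order $\varepsilon^{1-1/\nu}$ (Proposition 2.1). For $\eta=\varepsilon$ and $\nu=1/4$, a product bound would give $O(\varepsilon^{-7})$ calls, whereas (1.2) gives $O(\varepsilon^{-5})$ in total. □

Section 2 collects preliminary facts and Section 3 defines approximate criticality. Section 4 presents the method and Section 5 analyses it. Section 6 proves the lower bounds.

**Notation.** We write $\partial$ and $\partial^{\mathsf C}$ for the convex and Clarke subdifferentials, and $N_X$ for the normal cone. At a point of $X$, *Oracle 1* returns values and arbitrary subgradients of $f_1,c_1$. *Oracle 2* returns values and arbitrary Clarke subgradients of $f_2,c_2$. The number $L>0$ bounds the norms of all subgradients of $f_1,c_1$ on $X$.

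# 2 Definitions and prerequisites

A function is *lower-$C^1$* if it locally has the form iv). Its Clarke subdifferential is then the convex hull of the active gradients [16, Thm. 10.31]. Locally weakly convex functions are lower-$C^2$, hence lower-$C^1$ [16, Thm. 10.33].

For $\varepsilon>0$, let $\mu_\varepsilon$ be the least $\mu\ge0$ such that

$$h(w)\ge h(x)+\langle s,w-x\rangle-\frac{\varepsilon}{12}\|w-x\|-\frac\mu2\|w-x\|^2 \tag{2.1}$$

for $h\in\{f_2,c_2\}$, all $x,w\in X$ and all $s\in\partial^{\mathsf C}h(x)$. If $f_2,c_2$ are $\mu$-weakly convex, then $\mu_\varepsilon\le\mu$.

**Proposition 2.1.** *For lower-$C^1$ functions $f_2,c_2$, the number $\mu_\varepsilon$ is finite. If $h(x)+\langle s,w-x\rangle-h(w)\le E\|w-x\|^{1+\nu}$ for all $h,x,w,s$ as above, with $E>0$ and $\nu\in(0,1]$, then $\mu_\varepsilon\le2E(12E/\varepsilon)^{(1-\nu)/\nu}$.*

The proof is in Appendix A. The next lemma turns a quadratic lower bound into a linear one.

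**Lemma 2.2.** *Let $m$ be convex on $X$ with $m(x)=0$, and let $e,\gamma>0$. If $m(w)\ge-e-\gamma\|w-x\|^2$ on $X$, then $m(w)\ge-e-2\sqrt{e\gamma}\,\|w-x\|$ on $X$.*

*Proof.* Put $r=\sqrt{e/\gamma}$. The claim is clear if $\|w-x\|\le r$. Otherwise, convexity along $[x,w]$ gives $m(w)\ge-2e\|w-x\|/r$. □

Now fix $x\in X$ and consider

$$P(w)=\max_i\{g_i(w)+a_i(w)\}+\frac\gamma2\|w-x\|^2, \tag{2.2}$$

where each $g_i$ is $f_1$ or $c_1$ and each $a_i$ is affine. The *cutting-plane loop* forms $P_k$ by replacing each $g_i$ with the maximum of its linearizations at $x,w^0,\dots,w^{k-1}$. It computes $w^k=\arg\min_XP_k$ and $v_k=P_k(w^k)\le\min_XP$, and then calls Oracle 1 at $w^k$.

**Lemma 2.3.** *If $\|w^0-x\|\le8L/\gamma$, then*

$$\min_{j\le k}P(w^j)-v_k\le\frac{16L^2}{\gamma(k+1)}\quad\text{for all }k\ge0.$$

*Otherwise, $P(w^0)\le\frac12(P(x)+v_0)$.*

This is also proved in Appendix A. The slopes of the $a_i$ play no role in the estimate.

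# 3 Necessary optimality conditions and approximate criticality

The criticality condition of [18, (3.13)] reads

$$0\in N_X(\bar x)+\begin{cases}\partial c_1(\bar x)-\partial^{\mathsf C}c_2(\bar x)&\text{if }c(\bar x)>0,\\ \operatorname{conv}\{\partial f_1(\bar x)-\partial^{\mathsf C}f_2(\bar x),\ \partial c_1(\bar x)-\partial^{\mathsf C}c_2(\bar x)\}&\text{if }c(\bar x)=0,\\ \partial f_1(\bar x)-\partial^{\mathsf C}f_2(\bar x)&\text{if }c(\bar x)<0.\end{cases} \tag{3.1}$$

Given $x\in X$, $s_f\in\partial^{\mathsf C}f_2(x)$ and $s_c\in\partial^{\mathsf C}c_2(x)$, put

$$\tilde f(w)=f_1(w)-f_2(x)-\langle s_f,w-x\rangle,\qquad\tilde c(w)=c_1(w)-c_2(x)-\langle s_c,w-x\rangle,$$

$$H_x(w)=\begin{cases}\max\{\tilde f(w)-f(x),\ \tilde c(w)\}&\text{if }c(x)\le0,\\ \tilde c(w)-c(x)&\text{if }c(x)>0.\end{cases}$$

When there is no nonlinear constraint, $H_x=\tilde f-f(x)$.

**Definition 3.1.** The point $x$ is *$(\varepsilon,\eta)$-critical* if, for some choice of $s_f,s_c$,

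$$H_x(w)\ge-\eta-\varepsilon\|w-x\|\qquad\text{for all }w\in X. \tag{3.2}$$

At a feasible point, this is the certificate that [18, Lemma 5.6] provides on termination, with $\varepsilon$ and $\eta$ proportional to the tolerance. At an infeasible point, (3.2) implies the corresponding inequality for the improvement function of [18].

**Proposition 3.2.** *Let $x^j$ be $(\varepsilon_j,\eta_j)$-critical, with $\varepsilon_j,\eta_j\to0$. Then every cluster point $\bar x$ of $\{x^j\}$ satisfies (3.1).*

*Proof.* Clarke subdifferentials are locally bounded and have closed graphs. Pass to a subsequence along which $x^j\to\bar x$, the subgradients converge to subgradients at $\bar x$, and the same case of $H_{x^j}$ applies.

If $c(x^j)>0$, the limit of (3.2) shows that $\bar x$ minimizes $\tilde c$ over $X$. Since $c(\bar x)\ge0$, this gives (3.1). If $c(x^j)\le0$, then $\bar x$ is feasible and minimizes $H_{\bar x}$ over $X$. The subdifferential rule for a maximum of convex functions gives (3.1). □

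# 4 Proximal bundle method with quadratic surrogates

## 4.1 Working functions, subproblem, and descent test

The method keeps a stability center $x$, a prox-parameter $\gamma$, and convex majorants $\varphi_{f_1},\varphi_{c_1}$ of $f_1,c_1$. The *working functions* are $\hat f=\varphi_{f_1}-f_2$ and $\hat c=\varphi_{c_1}-c_2$. Their improvement function is

$$\hat H(w)=\begin{cases}\max\{\hat f(w)-\hat f(x),\ \hat c(w)\}&\text{if }\hat c(x)\le0,\\ \hat c(w)-\hat c(x)&\text{if }\hat c(x)>0.\end{cases}$$

Let $\bar H$ be obtained from $\hat H$ by linearizing $f_2,c_2$ at $x$. Set

$$P(w)=\bar H(w)+\frac\gamma2\|w-x\|^2,\qquad\tau=\frac{\varepsilon^2}{32\gamma},\qquad\lambda=\frac{\eta}{8L^2}. \tag{4.1}$$

Note that $P(x)=0$. For $g\in\{f_1,c_1\}$, the majorant is $\varphi_g=g+\eta/16$ as long as $\gamma<1/\lambda$. Afterwards it is the quadratic

$$\varphi_g(w)=g(y_g)+\frac{1}{2\lambda}\|w-y_g\|^2+\frac\eta{16}, \tag{4.2}$$

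where the *anchor* $y_g\in X$ is an approximate proximal point of $g$.

---

**Algorithm 1**

**Step 0 (Initialization).** Given $x^0\in X$, $0<\varepsilon\le L$ and $\eta>0$, set $x=x^0$, $\gamma=\gamma_0:=\varepsilon^2/\eta$ and $\varphi_g=g+\eta/16$. Call both oracles at $x$.

**Step 1 (Refresh).** Perform this step only if $\gamma\ge1/\lambda$ and, in addition, either it has never been performed or $\|x-z\|>\lambda\varepsilon/4$. Set $z=x$. For each $g\in\{f_1,c_1\}$, use the cutting-plane loop to find $y_g\in X$ with

$$g(y_g)+\frac{\|y_g-z\|^2}{2\lambda}\le\min_{y\in X}\Big\{g(y)+\frac{\|y-z\|^2}{2\lambda}\Big\}+\frac{\lambda\varepsilon^2}{32}. \tag{4.3}$$

Use the previous anchor instead (the point $z$, at the first refresh) if it gives a smaller left-hand side. Define $\varphi_g$ by (4.2).

**Step 2 (Trial point or stop).** Either find $w\in X$ with $P(w)\le-\tau$, or certify that $\min_XP\ge-2\tau$. In the latter case, stop and return $x$. Use the cutting-plane loop if $\gamma<1/\lambda$, and minimize $P$ directly otherwise.

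**Step 3 (Descent test).** Call Oracle 2 at $w$. If

$$\hat H(w)\le-\frac\tau2-\frac\gamma4\|w-x\|^2, \tag{4.4}$$

make a *serious step*: set $x=w$. Otherwise, double $\gamma$. Return to Step 1.

---

The two surrogates (4.2) have the same Hessian. Hence every subproblem is a convex quadratic program when $X$ is a polyhedron.

## 4.2 Comparison with the earlier CwC bundle method

While $\gamma<1/\lambda$, we use cutting-plane models as in [18], but null steps do not call Oracle 2. The main difference appears when $f_2$ or $c_2$ forces short steps. Steps 2 and 3 then make no call to Oracle 1. New cuts are generated only after the center has moved a fixed distance, however many steps that takes. Since the total path length is bounded independently of the modulus, so is the number of cuts.

# 5 Convergence analysis

Define

$$\Delta=\begin{cases}f(x^0)-\min_Xf&\text{if }c(x^0)\le-\eta\text{ or there is no constraint},\\ (\max_Xf-\min_Xf)+(\max_Xc-\min_Xc)&\text{otherwise.}\end{cases} \tag{5.1}$$

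We first compare the majorants with the true convex components. Let $\ell_g=\varphi_g$ if $\gamma<1/\lambda$, and let $\ell_g$ be the linearization of $\varphi_g$ at $x$ otherwise.

**Lemma 5.1.** *At every execution of Step 2, for $g\in\{f_1,c_1\}$ and all $w\in X$,*

$$g(w)\le\varphi_g(w),\qquad\varphi_g(x)\le g(x)+\frac{3\eta}{16}, \tag{5.2}$$

$$g(w)-g(x)\ge\ell_g(w)-\ell_g(x)-\frac\eta8-\frac\varepsilon2\|w-x\|. \tag{5.3}$$

*Moreover, a refresh never increases $\varphi_g(x)$.*

*Proof.* The last claim follows from the comparison with the previous anchor. The inequalities are clear if $\gamma<1/\lambda$, so assume (4.2). Then $\|x-z\|\le\lambda\varepsilon/4\le\lambda L/4$. The first inequality follows from

$$g(w)-g(y_g)\le L\|w-y_g\|\le\frac{\|w-y_g\|^2}{2\lambda}+\frac{\lambda L^2}2,\qquad\lambda L^2=\frac\eta8.$$

Let $y^*$ be the exact minimizer in (4.3) and put $p=(z-y^*)/\lambda$. Optimality gives

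$$g(w)\ge g(y^*)+\langle p,w-y^*\rangle\qquad\text{for all }w\in X. \tag{5.4}$$

Taking $w=z$ shows that $\|p\|\le L$. Strong convexity and (4.3) give $\|y_g-y^*\|\le\lambda\varepsilon/4$. Therefore

$$\|z-y_g\|\le\tfrac54\lambda L,\qquad\|\nabla\varphi_g(x)-p\|\le\tfrac\varepsilon2. \tag{5.5}$$

Expanding the square in (4.2) gives $\varphi_g(x)\le\varphi_g(z)+\frac{11}{32}\lambda L^2$. By (4.3), $\varphi_g(z)\le g(z)+\frac1{32}\lambda L^2+\frac\eta{16}$. Also $g(z)\le g(x)+\frac14\lambda L^2$. Adding these proves the second inequality in (5.2).

Finally,

$$g(x)-g(y^*)-\langle p,x-y^*\rangle\le2L\|x-z\|+\lambda(L\|p\|-\|p\|^2)\le\tfrac34\lambda L^2\le\tfrac\eta8 .$$

Together with (5.4) and (5.5), this proves (5.3). □

**Proposition 5.2** (The output). *If Algorithm 1 stops, then $x$ is $(\varepsilon,\eta)$-critical.*

*Proof.* Let $m$ be obtained from $\bar H$ by replacing each $\varphi_g$ with $\ell_g$, and write $d=\|w-x\|$. Either $\bar H=m$, or $\bar H=m+d^2/(2\lambda)$ with $1/\lambda\le\gamma$. In both cases the stopping test gives $m(w)\ge-2\tau-\gamma d^2$. Since $2\tau\le\eta/16$, Lemma 2.2 yields

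$$m(w)\ge-\frac\eta{16}-\frac\varepsilon2d.$$

If $\hat c(x)\le0$, then $\hat c(x)-3\eta/16\le c(x)\le0$ by (5.2). Thus (5.3) gives $H_x(w)\ge m(w)-5\eta/16-\varepsilon d/2$, and (3.2) follows.

If $\hat c(x)>0$, then (5.3) gives $\tilde c(w)-c(x)\ge-3\eta/16-\varepsilon d$. This proves (3.2) when $c(x)>0$. When $c(x)\le0$, we have $c(x)>-3\eta/16$ by (5.2), so $H_x(w)\ge\tilde c(w)\ge-\eta-\varepsilon d$. □

**Proposition 5.3** (Progress). *We always have $\gamma\le\bar\gamma:=\max\{\gamma_0,8\mu_\varepsilon\}$. Denoting the length of a step by $d$,*

$$\sum_{\text{serious steps}}\max\Big\{\frac{\varepsilon^2}{64\gamma},\frac{\varepsilon d}8\Big\}\le\Delta+\eta. \tag{5.6}$$

*If $c(x^0)\le-\eta$, all centers are feasible.*

*Proof.* Suppose $\gamma\ge4\mu_\varepsilon$. By (2.1) and $P(w)\le-\tau$,

$$\hat H(w)\le-\tau-\frac\gamma2d^2+\frac{\varepsilon d}{12}+\frac\gamma8d^2.$$

Since $\tau/2+\gamma d^2/8\ge\varepsilon d/\sqrt{128}\ge\varepsilon d/12$, the test (4.4) succeeds. This proves the bound on $\gamma$.

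The quantity $\tau/2+\gamma d^2/4$ is at least the maximum in (5.6). While $\hat c(x)>0$, each serious step lowers $\hat c(x)$ by at least this quantity. Once $\hat c(x)\le0$, this inequality persists, and each serious step lowers $\hat f(x)$ by at least the same quantity. Refreshes increase neither value.

By (5.2), the total decrease in the first phase is at most $c(x^0)-\min_Xc+\eta/16$. In the second phase it is at most $f(x')-\min_Xf+3\eta/16$, where $x'$ is the first center of that phase. If $c(x^0)\le-\eta$, the first phase is empty, $x'=x^0$, and $c(x)\le\hat c(x)\le0$ throughout. □

We can now state the main result on the method.

**Theorem 5.4** (Convergence and complexity). *Let $X\ne\emptyset$ be compact and convex. Let $f_1,c_1$ be convex, with subgradients bounded by $L$ on $X$, and let $f_2,c_2$ be lower-$C^1$.*

*(a) For $0<\varepsilon\le L$ and $\eta>0$, Algorithm 1 returns an $(\varepsilon,\eta)$-critical point, which is feasible if $c(x^0)\le-\eta$. Put $A=1+\Delta/\eta$ and $\kappa=\max\{1,8\mu_\varepsilon\eta/\varepsilon^2\}$. The numbers of calls to Oracles 1 and 2 satisfy*

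$$\mathcal N_1\le167\,A\Big\lceil\frac{512L^2}{\varepsilon^2}\Big\rceil\min\Big\{\kappa,\frac{8L^2}{\varepsilon^2}\Big\},\qquad\mathcal N_2\le67A\kappa.$$

*(b) Let $x^j$ be the outputs for tolerances $\varepsilon_j,\eta_j\to0$, from arbitrary starting points. Every cluster point $\bar x$ of $\{x^j\}$ satisfies (3.1). In particular:*

*i) If $c(\bar x)>0$, then $\bar x$ is critical for $\min_Xc$, that is, $0\in\partial c_1(\bar x)-\partial^{\mathsf C}c_2(\bar x)+N_X(\bar x)$.*

*ii) If $c(\bar x)=0$ and $\bar x$ is not critical for $\min_Xc$, then for some $\pi\ge0$,*

$$0\in\partial f_1(\bar x)-\partial^{\mathsf C}f_2(\bar x)+\pi\,[\partial c_1(\bar x)-\partial^{\mathsf C}c_2(\bar x)]+N_X(\bar x).$$

*iii) If $c(\bar x)<0$, this inclusion holds with $\pi=0$.*

*Proof.* Put $n_0=\lceil512L^2/\varepsilon^2\rceil$ and $\kappa'=\min\{\kappa,8L^2/\varepsilon^2\}$. Note that $\kappa=\bar\gamma/\gamma_0$ and $\kappa'=\min\{\bar\gamma,1/\lambda\}/\gamma_0$.

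Fix $\Gamma\ge\gamma_0$. By (5.6), at most $64A\Gamma/\gamma_0$ serious steps have $\gamma\le\Gamma$. At most $1+\log_2(\Gamma/\gamma_0)\le2\Gamma/\gamma_0$ doublings start from such a $\gamma$. Including a possible final iteration, at most $67A\Gamma/\gamma_0$ iterations have $\gamma\le\Gamma$. Taking $\Gamma=\bar\gamma$ bounds $\mathcal N_2$, because the final iteration does not call Oracle 2.

Next consider Step 2 with $\gamma<1/\lambda$. In the second case of Lemma 2.3, $P(w^0)\le v_0/2$, so $P(w^0)\le-\tau$ or $v_0\ge-2\tau$. In the first case, the gap is at most $\tau$ after $n_0$ calls, and again one of the two exits applies. These iterations therefore use at most $67A\kappa'n_0$ calls to Oracle 1.

Refreshes occur only if $\bar\gamma\ge1/\lambda$, in which case $\kappa'=8L^2/\varepsilon^2$. By (5.6), the path of the centers has length at most $8(\Delta+\eta)/\varepsilon$. Hence the number of refreshes is at most

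$$1+\frac{32(\Delta+\eta)}{\lambda\varepsilon^2}\le33A\kappa'.$$

In a refresh, $w^0$ is a projected subgradient step from $z$, so $\|w^0-z\|\le\lambda L$. Lemma 2.3 with prox-parameter $1/\lambda$ gives (4.3) within $n_0$ calls. One refresh thus costs at most $1+2n_0\le3n_0$ calls. Adding the initial call proves (a).

Part (b) follows from Proposition 3.2. In ii), the weight of the objective in (3.1) cannot vanish, and we divide by it. □

**Remark 5.5.** Part (b) does not require knowing $L$. With any positive guess for $L$, the algorithm still stops: the cutting-plane loops are finite, $\gamma\le\bar\gamma$, and the working functions are bounded below because $\varphi_g\ge\min_Xg$. It therefore suffices to use guesses $L_j\to\infty$.

# 6 Worst-case examples

The examples below have no nonlinear constraint. On a whole space $\mathbb R^d$, we call $v$ *$(\varepsilon,\eta)$-critical for $g_1-g_2$* if, for some $s\in\partial^{\mathsf C}g_2(v)$,

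$$g_1(w)-g_1(v)-\langle s,w-v\rangle\ge-\eta-\varepsilon\|w-v\|\qquad\text{for all }w\in\mathbb R^d. \tag{6.1}$$

If $g_1$ is constant along a direction $e$, then (6.1) implies $|\langle s,e\rangle|\le\varepsilon\|e\|$.

## 6.1 Hiding an instance in a cube

Let $g_1$ be convex with $g_1(0)=0$, and let $g_2$ be a finite maximum of $C^2$ functions. Assume that, for some $C_0\ge0$,

$$\langle s,v\rangle\le g_1(v)+C_0\qquad\text{for all }v\in\mathbb R^d,\ s\in\partial^{\mathsf C}g_2(v). \tag{6.2}$$

For $U\in\mathbb R^{n\times d}$ with orthonormal columns, define

$$f_1(x)=g_1(U^\top x),\qquad f_2(x)=g_2(U^\top x)-\tfrac1{24}\sqrt{1+\|x\|^2},\qquad X=[-R,R]^n. \tag{6.3}$$

**Lemma 6.1.** *Let $\theta>0$ and $R\ge48(C_0+2\theta+1)$. If $x$ is $(\frac1{48},\theta)$-critical for (6.3), then $U^\top x$ is $(\frac1{12},\theta)$-critical for $g_1-g_2$.*

*Proof.* Take $w=0$ in (3.2) and use $t^2/\sqrt{1+t^2}\ge t-1$. This gives

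$$C_0-\frac{\|x\|-1}{24}\ge-\theta-\frac{\|x\|}{48}.$$

Hence $X$ contains the ball of radius $48\theta$ around $x$. On the boundary of this ball, $H_x\ge-2\theta$. By convexity, $H_x(w)\ge-\theta-\|w-x\|/24$ on all of $\mathbb R^n$. The square-root term in $f_2$ has gradient of norm at most $1/24$. Removing it and restricting $w-x$ to the range of $U$ proves the claim. □

Fix oracles for $g_1,g_2$ and an initial set of *revealed* coordinates. A further coordinate becomes revealed when a returned subgradient is nonzero in it. A run is *support-respecting* if every query, and the output, vanishes in all coordinates not yet revealed. The following reduction is standard [2, 14].

**Lemma 6.2.** *Consider a deterministic method that makes at most $Q$ calls, and let $n\ge d+Q+1$. There is a matrix $U$ for which its run on (6.3), multiplied by $U^\top$, is support-respecting.*

*Proof.* Choose each column of $U$ when its coordinate is revealed, orthogonal to all earlier columns and to all queries made so far. At the end, choose the remaining columns orthogonal also to all queries and to the output. The dimension allows these choices. Each answer depends only on the columns chosen by then, so all answers agree with the final $U$. □

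## 6.2 A hard instance for the convex oracle

The instance consists of $J$ chains, each with $T$ blocks of $N$ coordinates, where $1\le T\le N$. Oracle 1 reveals the current block one coordinate at a time. Oracle 2 opens the next block only after a quarter of the current one is known. A critical point requires all chains to be completed.

Put $\theta=40T$. Fix a nondecreasing $C^\infty$ function $S$ with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$ and $S'\le2$. Let

$$\chi(t)=S(-t),\qquad\psi(t)=\int_0^t\chi(r)\,dr.$$

Then $\chi(0)=\chi'(0)=0$, $\chi'\le0$, and $\psi(t)\le\min\{0,t+1\}$.

**One chain.** Its variables are $\xi_1,\dots,\xi_T\in\mathbb R^N$ and $\zeta_1,\dots,\zeta_{T+1}\in\mathbb R$. We write $y=\zeta_{T+1}$ and denote all the other variables by $u$. The squared norm is

$$\sum_k\zeta_k^2+\frac1N\sum_{k,i}\xi_{k,i}^2.$$

A diagonal scaling, which preserves supports, turns it into the standard one. Define

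$$a_{k,i}=\sum_{l\le k}\zeta_l+\sum_{l<k}\frac1N\sum_{j}\xi_{l,j}+\xi_{k,i},\qquad G_k=\frac1N\sum_i\chi(\xi_{k,i})\qquad(k\le T),$$

$$B=\zeta_1+\sum_{k=2}^T(\zeta_k-\tanh\zeta_k)+\sum_{k=1}^T\Big[\frac1N\sum_i\psi(\xi_{k,i})+S(4G_k-1)(1+\tanh\zeta_{k+1})\Big].$$

Let $D$ denote the derivative in the direction $(u,0)$. Then

$$B\le\frac1N\sum_ia_{T,i}+\theta,\qquad|DB-B|\le\theta. \tag{6.4}$$

The first bound holds term by term, even with $4T$ in place of $\theta$. For the second, use $|\tanh t-t\operatorname{sech}^2t|\le1$, $|t\chi(t)-\psi(t)|\le1$ and $|t\chi'(t)|\le2$. Each product involving $S$ lies in $[0,2]$, and its $D$-derivative is at most $33$ in absolute value. Each $k$ thus contributes at most $37$.

**All chains.** Take $J$ copies, indexed by $m$, and let $u$ now collect their $u$-variables. Put

$$q(b)=\theta\,\psi\Big(\frac b\theta+1\Big),\qquad\sigma(y)=S\Big(\frac y{20\theta}-1\Big),\qquad W(y)=\int_0^y\tanh^2t\,\Big[1-S\Big(\frac t{40\theta}-1\Big)\Big]dt.$$

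The instance is

$$g_1=\max\Big\{0,\max_{m,k,i}a_{m,k,i}\Big\},\qquad g_2=\max_{m\le J}\Phi_m,$$

$$\Phi_m=\frac12B_m+\frac12\sum_{j\ne m}q(B_j)-5\theta\Big[\sigma(y_m)+\sum_{j<m}(1-\sigma(y_j))\Big]+\sum_jW(y_j)-\frac1{12}\sqrt{1+\|u\|^2}.$$

**Lemma 6.3.** *The function $g_1$ is $\sqrt{3N}$-Lipschitz, and $g_2$ is $C_1$-weakly convex for an absolute constant $C_1$. Moreover, $g_1-g_2\ge-81J\theta$ and $(g_1-g_2)(0)\le\frac1{12}$. Condition (6.2) holds, and*

$$D\Phi_m\le\tfrac12g_1+\theta-\tfrac1{12}(\|u\|-1). \tag{6.5}$$

*Proof.* The squared dual norm of $a_{m,k,i}$ is $2k-1+N\le3N$.

In our norm, an average $\frac1N\sum_ih(\xi_i)$ has gradient norm at most $\sup|h'|$ and Hessian norm at most $\sup|h''|$. Apart from $\zeta_1$, the function $B$ is a sum of functions of the disjoint groups $(\xi_k,\zeta_{k+1})$. Thus $\|\nabla^2B\|=O(1)$ and $\|\nabla B\|^2=O(T)$. Since $0\le q'\le1$ and $|q''|\le2/\theta$, the Hessian of $q(B)$ is also $O(1)$. Distinct chains have disjoint variables, and the remaining terms have Hessians of norm $O(1)$. Hence $\|\nabla^2\Phi_m\|\le C_1$, and weak convexity passes to the maximum.

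By (6.4), $B_m\le g_1+\theta$. Together with $q\le0$, $W\le80\theta$ and $g_1\ge0$, this gives the lower bound on $g_1-g_2$. Also $\Phi_1(0)=-\frac1{12}$.

If $q'(B_j)\ne0$, then $B_j<-\theta$, so $DB_j<0$ by (6.4). The terms $q(B_j)$ therefore have nonpositive $D$-derivative. As $DB_m\le g_1+2\theta$, we obtain (6.5). Finally, $y_j\,\partial\Phi_m/\partial y_j\le1+100\theta$ for each $j$. With (6.5), this gives (6.2). □

**Proposition 6.4.** *Every $(\frac1{12},\theta)$-critical point of $g_1-g_2$ has $y_j>40\theta$ for all $j$.*

*Proof.* Let $v=(u,y)$ be such a point. Its subgradient $s$ is a convex combination of the gradients of the active $\Phi_m$.

*The values $B_j$ are bounded above.* Take $w=(0,y)$ in (6.1) and use (6.5). This gives $\frac12g_1(v)\le2\theta+\frac1{12}$. Hence $g_1(v)\le5\theta$, and $B_j\le6\theta$ for all $j$.

*No $y_j$ lies in $[20\theta,40\theta]$.* On this interval, $5\theta\sigma'\le\frac12$ and $\partial B_j/\partial y_j\ge0$. So every $\Phi_m$ satisfies

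$$\frac{\partial\Phi_m}{\partial y_j}\ge\tanh^2(20\theta)-\frac12>\frac1{12}.$$

This is impossible, because $g_1$ does not depend on $y_j$.

*Only one piece is active.* Suppose that some $y_j<20\theta$, and let $m$ be the first such index. The square bracket in $\Phi_m$ vanishes, while that in every other $\Phi_j$ is at least $1$. The function $b-q(b)$ is nondecreasing, is at least $-2\theta$, and equals $b$ for $b\ge-\theta$. Thus, for $j\ne m$,

$$\Phi_m-\Phi_j\ge\tfrac12(-2\theta-6\theta)+5\theta>0.$$

It follows that $s=\nabla\Phi_m(v)$.

*Propagation along chain $m$.* For $k\le T$, let $e_k$ be the direction that raises $\zeta_k$ by one and lowers every coordinate of $\xi_k$ by one. Its norm is $\sqrt2$, and $g_1$ is constant along it. Therefore $|\langle s,e_k\rangle|\le\sqrt2/12$. The square-root term contributes at most $\sqrt2/12$ to this derivative, so $\langle\nabla B_m,e_k\rangle\le\sqrt2/3<\frac12$. Since $\chi'\le0$, we have $\sum_i\partial B_m/\partial\xi_{k,i}\le G_k$. Consequently,

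$$G_k>\frac{\partial B_m}{\partial\zeta_k}-\frac12.$$

Now $\partial B_m/\partial\zeta_1=1$. Whenever $\partial B_m/\partial\zeta_k=1$, we get $G_k>\frac12$ and $S(4G_k-1)=1$. For $k<T$, this gives

$$\frac{\partial B_m}{\partial\zeta_{k+1}}=\tanh^2\zeta_{k+1}+\operatorname{sech}^2\zeta_{k+1}=1.$$

By induction, $S(4G_T-1)=1$. As $y_m<20\theta$,

$$\frac{\partial\Phi_m}{\partial y_m}=\frac12\operatorname{sech}^2y_m+\tanh^2y_m\ge\frac12.$$

This contradicts (6.1), since $g_1$ does not depend on $y_m$. □

Let Oracle 1 return the first maximizing linear function, with $0$ listed first and the $a_{m,k,i}$ in lexicographic order. Let Oracle 2 return the gradient of the first active $\Phi_m$. Initially, reveal the coordinates $\zeta_{m,1}$.

**Proposition 6.5.** *A support-respecting run that reveals every $y_m$ calls Oracle 1 more than $JTN/4$ times.*

*Proof.* Say that chain $m$ is at *stage* $k$ if $\zeta_{m,k}$ is its last revealed $\zeta$-coordinate. We show by induction on the calls that, at a stage $k\le T$, no block beyond $k$ has a revealed coordinate.

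At a query made in this stage, every $a_{m,l,i}$ with $l>k$ equals $\frac1N\sum_ja_{m,k,j}$. It is therefore never the first maximizer. So Oracle 1 does not advance the stage, touches no later block, and reveals at most one coordinate of block $k$. Each of its answers concerns at most one chain.

Oracle 2 reveals no $\xi$-coordinate, because $\chi(0)=\chi'(0)=0$. Its derivative in an unrevealed $\zeta_{m,l+1}$ vanishes unless $G_{m,l}>\frac14$; for $l=T$ we also use $W'(0)=\sigma'(0)=0$. Thus the stage can only advance from $k$ to $k+1$, and only when more than $N/4$ coordinates of block $k$ are revealed.

Each of the $JT$ stages therefore needs more than $N/4$ calls of its own to Oracle 1. □

## 6.3 Optimality of both counts

**Theorem 6.6** (Lower bounds). *There are absolute constants $C,c_0>0$ with the following property. Let $L,\mu,\Delta,\varepsilon,\eta>0$ satisfy*

$$L^2\ge C\varepsilon^2,\qquad\mu\eta\ge C\varepsilon^2,\qquad\Delta\ge C\eta.$$

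*For every integer $Q\ge1$, there are a dimension $n$ and a cube $X\subset\mathbb R^n$ centered at $0$ such that the following holds. Consider the problems $\min_Xf_1-f_2$ in which $f_1$ is convex and $L$-Lipschitz, $f_2$ is $\mu$-weakly convex, and $f(0)-\min_Xf\le\Delta$. Suppose that a deterministic method returns an $(\varepsilon,\eta)$-critical point of each of them within $Q$ calls in total. Then:*

*i) on some problem, it calls Oracle 1 at least $\displaystyle c_0\frac\Delta\eta\frac{L^2}{\varepsilon^2}\min\Big\{\frac{\mu\eta}{\varepsilon^2},\frac{L^2}{\varepsilon^2}\Big\}$ times;*

*ii) on some problem, it calls Oracle 2 at least $c_0\,\mu\De/\varepsilon^2$ times.*

*Proof.* i) Embed the instance of Section 6.2 by (6.3). By Lemmas 6.1 and 6.2 and Propositions 6.4 and 6.5, for a suitable $U$, finding a $(\frac1{48},\theta)$-critical point takes more than $JTN/4$ calls to Oracle 1.

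Replace $f_i$ with $\alpha f_i(\cdot/\beta)$ and $X$ with $\beta X$, where $\alpha=\eta/\theta$ and $\alpha/\beta=48\varepsilon$. The tolerances become $(\varepsilon,\eta)$. By Lemma 6.3, the Lipschitz constant of $f_1$ is at most $48\varepsilon\sqrt{3N}$. The modulus is at most $(C_1+1)\alpha/\beta^2=O(T\varepsilon^2/\eta)$, and the initial gap is at most $82J\eta$. For $C$ large enough, the choices

$$N=\Big\lfloor\frac{L^2}{C\varepsilon^2}\Big\rfloor,\qquad T=\min\Big\{N,\Big\lfloor\frac{\mu\eta}{C\varepsilon^2}\Big\rfloor\Big\},\qquad J=\Big\lfloor\frac\Delta{C\eta}\Big\rfloor$$

give an admissible problem and prove i).

ii) We use a variant of the smooth chain in [2]. On $\mathbb R^K$, with the convention $y_0=2$, let $g_1=0$ and

$$g_2(y)=\sum_{k=1}^K\Big[\int_0^{y_k}\tanh^2t\,(1-S(t-2))\,dt+S(y_{k-1}-1)(1+\tanh y_k)\Big].$$

Its Hessian is bounded by an absolute constant $C_2$. Also $g_2\le5K$, $g_2(0)\ge0$, and (6.2) holds. At the first $k$ with $y_k<2$, we have $\partial g_2/\partial y_k\ge1$. So every $(\frac1{12},\theta)$-critical point has $y_K\ge2$, whatever the value of $\theta$.

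On the other hand, $\partial g_2/\partial y_k=0$ when $y_{k-1}=y_k=0$. A support-respecting run with no coordinate initially revealed therefore needs at least $K$ calls to Oracle 2. Embed and rescale as before, with

$$\alpha=\frac{(C_2+1)(48\varepsilon)^2}{\mu},\qquad\frac\alpha\beta=48\varepsilon,\qquad\theta=\frac\eta\alpha,\qquad K=\Big\lfloor\frac\Delta{6\alpha}\Big\rfloor.$$

The problem is admissible, and $K\ge c_0\mu\Delta/\varepsilon^2$ because $\mu\Delta\ge C^2\varepsilon^2$. Taking the larger dimension and the larger cube serves both parts. □

Under the assumptions of Theorem 6.6, the counts of Theorem 5.4 match these bounds up to absolute constants. The budget $Q$ is arbitrary. Hence no dimension-free amount of extra work with Oracle 2 can lower the order of $\mathcal N_1$.

# 7 Conclusion

The cluster-point conclusions of [18, Thm. 5.8] can be obtained for lower-$C^1$ subtracted components, by a bundle method whose number of cuts is bounded independently of any weak-convexity modulus. For weakly convex components, and in the parameter range of Theorem 6.6, its two oracle counts are simultaneously optimal.

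The lower bounds concern deterministic methods in high dimension, on cubes whose size depends on the parameters. They do not cover the nearly convex range $\mu\eta<C\varepsilon^2$. Randomized methods and bounds that exploit a small diameter are not addressed here.

# Appendix A. Proofs of the preliminary results

**Proof of Proposition 2.1.** Around each point of $X$, choose a ball on which $h=\max_tF(t,\cdot)$ and on which $\nabla F(t,\cdot)$ varies by at most $\varepsilon/12$, uniformly in $t$. For $x,w$ in this ball and $t$ active at $x$,

$$h(w)\ge F(t,w)\ge h(x)+\langle\nabla F(t,x),w-x\rangle-\frac\varepsilon{12}\|w-x\|.$$

Convex combinations extend this to all of $\partial^{\mathsf C}h(x)$. Let $r>0$ be a Lebesgue number of this cover of $X$. Then (2.1) holds with $\mu=0$ whenever $\|w-x\|<r$. The linearization errors on $X\times X$ are bounded by some $E_0$, so $\mu=2E_0/r^2$ handles the remaining pairs.

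For the second claim, put $d_0=(\varepsilon/(12E))^{1/\nu}$. Then $Ed^{1+\nu}\le\varepsilon d/12$ for $d\le d_0$, and $Ed^{1+\nu}\le Ed_0^{\nu-1}d^2$ for $d\ge d_0$. □

**Proof of Lemma 2.3.** Put $w^{-1}=x$ and $d_j=\|w^j-w^{j-1}\|$. The model $P_j$ contains the cuts at $w^{j-1}$, so

$$P(w^j)-v_j\le2Ld_j.$$

For $j\ge1$, strong convexity and $P_j\ge P_{j-1}$ give $v_j-v_{j-1}\ge\gamma d_j^2/2$.

Assume $d_0\le8L/\gamma$. Fix $k$, let $V=\min_{j\le k}P(w^j)$, and set $t_j=\gamma(V-v_j)/(16L^2)\ge0$. The two inequalities above give $t_0\le1$ and $t_{j-1}-t_j\ge2t_j^2$ for $1\le j\le k$. We may assume $t_k>0$. If $t_j\ge t_{j-1}/2$, then $1/t_j-1/t_{j-1}\ge2t_j/t_{j-1}\ge1$. Otherwise, $1/t_j-1/t_{j-1}\ge1/t_{j-1}\ge1$. Hence $t_k\le1/(k+1)$.

If $d_0>8L/\gamma$, then strong convexity and $P_0(x)=P(x)$ give

$$P(w^0)-v_0\le2Ld_0\le\frac\gamma4d_0^2\le\frac12(P(x)-v_0).\qquad\square$$
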